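# Which edge can ever be the best one to add? A path test and a universality theorem for a class of Friedkin–Johnsen networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two influencers with the same stubbornness $\beta$ compete for influence centrality in the Friedkin–Johnsen (FJ) model. One of them may make a single edge modification, which moves a fixed fraction of the weight of one edge to another. We ask which modifications can be discarded in advance because no choice of edge weights makes them the best. We study *polled networks*: strongly connected networks in which one agent lies on every loop, informs only the two influencers, and is their only source of information. For $\beta\le 1/2$, a test for two edge-disjoint paths decides whether a modification that connects the influencer to a non-stubborn agent can be the best. For every fixed rational $\beta\in(7/8,1)$, the same question is universal. Any bounded system of strict integer polynomial inequalities arises as the exact condition, on some marked weights, for one such modification to be best. Deciding whether a modification can be discarded is then complete for the universal theory of the reals. The range $1/2<\beta\le 7/8$ remains open.

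## I. INTRODUCTION

In the FJ model [1], the final opinions of a group are averages of the initial opinions of its stubborn agents. The share of a stubborn agent in the mean final opinion is its *influence centrality* [2]. An influencer can raise this share by changing whom the other agents listen to. When all edge weights are known, the best single change is found by trying every candidate. Usually, however, the graph is much easier to observe than its weights.

Shrinate and Tripathy [3] proposed to shorten the list of candidates using the graph alone. They considered two stubborn agents in a network whose loops all pass through one *index node*. For this class, they gave sufficient conditions for a modification to be redundant, helpful or harmful for all weights. The goal of such pruning is a list that keeps exactly the modifications which can be the best for some weights. This paper asks whether that list has a graphical description.

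*Relevant literature:* Greedy methods for link building and rewiring rank the candidate edges using known weights [4]–[6]. The closest weight-independent results concern Markov decision processes. Le Roux and Pérez [7] studied the *never-worse relation*, which compares the reachability values of states for all transition probabilities on a given graph and is used to prune actions. They showed that it is coNP-complete, so its failure has short certificates. Engelen, Pérez and Rao [8] showed that it becomes complete for the universal theory of the reals when the probabilities are polynomials in shared parameters. In our problem, the weights of different agents vary independently, as in [7]. The input contains no parameters, fixed weights or list of allowed modifications with which to encode constraints.

Our universality theorem follows the pattern of Mnëv's theorem for point configurations [9]. We use the random-walk reading of the FJ model [10]. We also borrow two devices from real complexity theory: repeated squaring to obtain strict inequalities [11], and the enforcement of a nonlinear equation by two opposite inequalities under a small global slack [12].

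Our contributions, all for polled networks with two equally stubborn agents, are as follows:

- For $\beta\le 1/2$, we give a necessary and sufficient path condition for a modification that connects the influencer to a non-stubborn agent to be best for some weights (Theorem 1). This condition is insufficient for every $\beta>1/2$.
- For each fixed rational $\beta\in(7/8,1)$, we show that the weights which make a given modification best can encode any strict integer polynomial inequality on a cube (Theorem 2). This is the main result.
- In the latter range, exact pruning is $\forall\mathbb R$-complete (Corollary 2). Polled networks have a single index node. Hence, unless $\mathrm{NP}=\exists\mathbb R$, no efficiently checkable criterion completes the pruning begun in [3], even within the class studied there.

Sec. II collects preliminaries and Sec. III states the problem. Sec. IV expresses the gain of a modification through path gains. Sec. V presents the results, Sec. VI gives an example, and Sec. VII concludes. Appendix A contains the main construction and Appendix B the proofs.

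## II. PRELIMINARIES

### A. Graph preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected digraph on $n$ agents, without self-loops or parallel edges. An edge $(u,v)$ carries information from $u$ to $v$. We then say that $v$ *listens to* $u$, and we also call this edge the *link* $vu$. A row-stochastic matrix $W=[w_{vu}]$ is *admissible* if $w_{vu}>0$ exactly when $v$ listens to $u$.

### B. FJ model

Two agents $s_1,s_2$, the *influencers*, have stubbornness $\beta\in(0,1)$. All other agents have stubbornness zero and are called *followers*. With $\mathsf B$ the diagonal matrix of stubbornness values, the opinions obey
$$\mathbf x(k+1)=(I-\mathsf B)W\mathbf x(k)+\mathsf B\mathbf x(0).$$
They converge to $P\mathbf x(0)$, where $P=(I-(I-\mathsf B)W)^{-1}\mathsf B$ is row-stochastic [1]. The influence centrality of $s_i$ is $c_i=\frac1n\sum_vP_{vs_i}$, and $c_1+c_2=1$.

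### C. Circuits and the theory of the reals

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of a system of integer polynomial equations and inequalities. It contains NP. The complementary problems form $\forall\mathbb R$. We use two published results.

**Fact 1** ([13]). It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ has a solution with all variables in $[1/2,2]$.

**Fact 2** (a special case of [14]). There is an absolute constant $c$ with the following property. Let an integer polynomial in $q$ variables have degree at most $4$ and coefficients of modulus at most $H$. If its minimum on $[-1,1]^q$ is positive, then that minimum is at least $(2H)^{-2^{cq}}$.

A *circuit* is a sequence of gates. Each gate is an input $\xi_i\in[-1,1]$, the constant $1$, or one of $-v$, $(v+v')/2$, $vv'/2$, where $v,v'$ are earlier gates. Each input has exactly one gate. The last gate defines a polynomial $F(\xi)$. All values lie in $[-1,1]$, and on this range every operation is $1$-Lipschitz in the maximum norm.

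Every integer polynomial has a positive multiple computed by a circuit. To obtain it, pad the monomials with factors $1$ to a common degree and repeat each signed monomial according to its coefficient. Then average them in a complete binary tree padded with zeros. For bounded degree and polynomially bounded coefficients, this takes polynomial time.

## III. PROBLEM STATEMENT

### A. Edge modifications

Fix a fraction $\theta\in(0,1)$. As in [3], a modification preserves the weighted in-degree of every agent.

**Definition 1.** Let $a,b,d$ be distinct agents such that $b$ listens to $d$. The *modification* $\mu=(a,b,d)$ subtracts $\theta w_{bd}$ from $w_{bd}$ and adds it to $w_{ba}$, creating the edge $(a,b)$ if it is absent. Its *gain* $\Delta_\mu(W)$ is the resulting change in $c_1$.

**Definition 2.** A modification is *best* at $W$ if no modification has a larger gain, and *uniquely best* if all others have smaller gains. It is *discardable* if it is best at no admissible $W$.

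Redundant and harmful modifications are discardable, since Lemma 1 below shows that some modification always has positive gain in the networks we study.

### B. Primary objective

Our objective is to decide, from $\mathcal G$, $\beta$ and $\theta$, whether a given modification is discardable. We work in the following subclass of the networks of [3].

**Definition 3.** The network $\mathcal G$ is *polled* if it has a follower $m$ such that every loop passes through $m$, each influencer listens only to $m$, and no follower listens to $m$.

The index node $m$ acts as a pollster who reports to both influencers. The followers of a polled network induce an acyclic graph.

## IV. INFLUENCE AND SIGNAL FLOW GRAPHS

A path from an influencer is *direct* if all its other nodes are followers. Set $\ell_{s_1}=0$ and $\ell_{s_2}=1$. For a follower $v$, let $\ell_v$ be the sum of the path gains (products of edge weights) of the direct paths from $s_2$ to $v$. Thus $\ell_v=\sum_uw_{vu}\ell_u$.

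It is convenient to read the signal flow graph backwards. A *walker* at a follower $v$ moves to $u$ with probability $w_{vu}$ and stops on reaching an influencer. Then $\ell_v$ is the probability of stopping at $s_2$. Start one unit of walkers at every follower, and a further
$$R=n(1-\beta)/\beta$$
units at $m$. Let $y_v$ be the expected amount that visits $v$. For a link $vu$ leaving a follower, define its *flow* and its *score* by
$$y_{vu}=y_vw_{vu},\qquad \phi_{vu}=y_{vu}\ell_u .$$
These quantities are polynomials in the weights, so they remain defined when some weights are zero.

**Lemma 1.** Let $\mathcal G$ be polled, $W$ admissible and $\mu=(a,b,d)$.

1. If $b$ is a follower, then $\Delta_\mu\le\frac{\beta\theta}{n}\phi_{bd}$. Equality holds if $a=s_1$, and the inequality is strict if $\ell_a>0$.
2. If $b$ is an influencer, then $\Delta_\mu\le\frac{\beta\theta}{n}R\ell_m$.

*Proof.* First consider any strongly connected network, with $\ell_v$ defined as the probability of stopping at $s_2$. Put $\pi_v=P_{vs_2}$, $\Gamma=\pi_{s_2}-\pi_{s_1}$, $l_i=\sum_uw_{s_iu}\ell_u$ and $\bar\ell=\frac1n\sum_v\ell_v$. The steady-state equations give $\pi_v=\pi_{s_1}+\ell_v\Gamma$ and
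$$\pi_{s_1}=(1-\beta)(\pi_{s_1}+l_1\Gamma),\qquad \pi_{s_2}=\beta+(1-\beta)(\pi_{s_1}+l_2\Gamma).$$
Solving them yields
$$c_2=\frac{\beta\bar\ell+(1-\beta)l_1}{1+(1-\beta)(l_1-l_2)}.\tag{1}$$

If $b$ is a follower, then $l_1=l_2=\ell_m$ both before and after the modification. In both networks, therefore, $c_2=\frac\beta n(\sum_v\ell_v+R\ell_m)$. So the gain is $\beta/n$ times the decrease in the amount of walkers stopping at $s_2$.

In the original network, a walker crosses $bd$ at most once. The modification diverts a fraction $\theta$ of these walkers. Of the diverted amount, $\theta\phi_{bd}$ would have stopped at $s_2$. After diversion, none of it does so if $a=s_1$, and a positive amount does so if $\ell_a>0$. This proves 1).

If $b=s_i$, then $\ell$ is unchanged and $(1-\beta)l_i$ decreases by $\epsilon=(1-\beta)\theta(\ell_m-\ell_a)$. By (1), the gain is $\epsilon(1-c_2)/(1-\epsilon)$ for $i=1$ and $\epsilon c_2/(1+\epsilon)$ for $i=2$. Since $\epsilon\le(1-\beta)\ell_m\le c_2$, both are at most $\max\{\epsilon,0\}\le(1-\beta)\theta\ell_m$. This proves 2). ∎

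Lemma 1 shows that, at a follower, no choice of $a$ is better than $a=s_1$. It also gives the following by continuity.

**Lemma 2.** Let $\mathcal G$ be polled and $\mu=(s_1,b,d)$, with $b$ a follower.

1. If $\mu$ is best at $W$, then no link has a larger score than $bd$.
2. Suppose that, for some stochastic weights with zeros allowed, $\phi_{bd}$ exceeds $R\ell_m$ and every other score. Then $\mu$ is best at all sufficiently close admissible weights. It is uniquely best there if every follower has a direct path from $s_2$.

## V. WHICH EDGE MODIFICATIONS CAN BE DISCARDED

At low stubbornness, the graph answers the question through a simple test.

**Theorem 1.** Let $\mathcal G$ be polled, $\beta\le1/2$ and $\theta\in(0,1)$. Let $\mu=(s_1,b,d)$, with $b$ a follower. Then $\mu$ is best at some admissible $W$ if and only if $d=s_2$ or there are two edge-disjoint direct paths from $s_2$ to $d$.

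Two augmenting-path searches check this condition in linear time.

At high stubbornness, the question can express arbitrary real arithmetic. Given marked followers $u_1,\dots,u_q$ who listen to $s_1$, we record their weights on $s_1$ through the coordinates
$$\xi_i(W)=\frac{4}{1-w_{u_is_1}}-8 .$$
This maps the weights in $[3/7,5/9]$ bijectively onto $[-1,1]$. Let $\hat\xi(W)$ be $\xi(W)$ with each coordinate clipped to $[-1,1]$.

**Theorem 2.** Fix a rational $\beta\in(7/8,1)$. From a circuit $F$ with $q$ inputs, one can construct in polynomial time a polled network, marked followers $u_1,\dots,u_q$, and a modification $\mu=(s_1,b,d)$ at a follower $b$, such that the following hold for every $\theta\in(0,1)$.

1. If $\mu$ is best at an admissible $W$, then $F(\hat\xi(W))>0$.
2. If $\xi\in[-1,1]^q$ and $F(\xi)>0$, then $\mu$ is uniquely best at some admissible $W$ with $\xi(W)=\xi$.

In the three corollaries below, $\beta\in(7/8,1)$ and $\theta\in(0,1)$ are fixed rationals.

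**Corollary 1 (universality).** Let $\Omega\subseteq(-1,1)^q$ be a finite union of sets, each defined by finitely many strict integer polynomial inequalities. There are a polled network with $q$ marked followers and a modification $\mu$ such that
$$\{\xi(W): W\text{ is admissible and }\mu\text{ is best at }W\}=\Omega .$$

**Corollary 2 (complexity).** Deciding whether a modification of a polled network is discardable is $\forall\mathbb R$-complete. So is deciding whether it is never uniquely best.

Consequently, neither answer has certificates checkable in polynomial time, such as families of paths or cuts, unless $\mathrm{NP}=\exists\mathbb R$. The next statement needs no complexity assumption. It shows that testing a modification on a grid of weights can also be misleading.

**Corollary 3 (precision).** For every integer $r\ge1$, there are a polled network with $O(r^{O(1)})$ agents, a link $us_1$ and a modification $\mu$ with the following properties. The modification is uniquely best on a nonempty open set of admissible weights. Whenever it is best, $0<w_{us_1}-\frac12<2^{-2^r}$.

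All these results are proved in Appendix B.

**Remark 1.** By Lemma 2, the score of a best modification acts as a common capacity for all links. For $\beta\le1/2$, the $R\ge n$ walkers released at $m$ can make this capacity so large that only single-edge cuts matter. For large $\beta$, many links can be saturated at once. Each saturated link fixes the product of a flow and a probability, and these products perform the arithmetic.

**Remark 2.** The proof of Theorem 2(1) compares $\mu$ only with modifications that create a new edge from $s_1$ and leave $m$ on every loop. The modification $\mu$ is itself of this kind. Theorem 2 and its corollaries therefore also hold if only the permissible edge additions of [3] are allowed to compete.

## VI. AN ILLUSTRATIVE EXAMPLE

Let $b$ listen only to $d$, and let $d$ listen to $v_1$ and $v_2$. Each $v_i$ listens only to $s_2$ and has $T$ further followers who listen only to it. The index node $m$ listens to $s_1$ and to all other followers. Then $n=2T+7$, and $\mu=(s_1,b,d)$ passes the path test of Theorem 1.

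For all admissible weights,
$$\phi_{bd}<R+2,\qquad \phi_{v_1s_2}+\phi_{v_2s_2}>\phi_{bd}+2T+3 .$$
If $R\le 2T+1$, one of the links $v_is_2$ therefore has a larger score than $bd$. If $R>2T+1$, let $m$ put all its weight on $b$ and let $d$ split its weight equally. Lemma 2(2) then applies. Hence $\mu$ is discardable exactly when
$$\beta\ge\frac{n}{2n-6}.$$
For $n=15$, this threshold is $5/8$. It tends to $1/2$ as $T$ grows, so the range of $\beta$ in Theorem 1 cannot be enlarged.

## VII. CONCLUSIONS

We have studied exact, weight-independent pruning of edge modifications in polled networks with two equally stubborn agents. For modifications that connect the influencer to a follower, a path test settles the matter when $\beta\le1/2$. For fixed rational $\beta\in(7/8,1)$, the problem is as hard as the universal theory of the reals, even though the network has a single index node.

Three questions remain open. The first is the complexity for $1/2<\beta\le7/8$; the constant $7/8$ comes from our construction and has not been optimised. The second is the pruning of modifications that are never *nearly* best, since our theorems concern exact optimality. The third is the comparison of just two given modifications for all weights.

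## APPENDIX A

### Construction for Theorem 2

Let $F$ have $S$ gates, and put $\Lambda=C_0S$. Here $C_0$ is an absolute integer constant, specified in (9).

**1) A linear system.** Introduce a variable $x_h$ for each gate $h$, intended to be one eighth of its value. Write $x_F$ for the variable of the last gate. Add two variables $x_\star$ and $x_\circ$. For each product gate and each sign $\sigma\in\{+1,-1\}$, add two new variables $x',x''$. Let $N$ be the total number of variables, and put $\eta=1/(400N)$. The constraints are:

- **(C1)** $x_\star\le-1/2$, and $-1/8\le x_h\le1/8$ for every gate $h$.
- **(C2)** $x_h=1/8$, $x_h=-x_{h_1}$, or $2x_h=x_{h_1}+x_{h_2}$, for a constant, negation or averaging gate, respectively.
- **(C3)** For each product gate $h$ with arguments $h_1,h_2$, and each sign $\sigma$,
$$2x'+4x_{h_1}+\sigma(x_{h_2}+x_h)=0,\qquad x''\le\sigma x_{h_2}.$$
- **(C4)** $x_F-\Lambda x_\circ\ge\Lambda\eta$.

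**2) Building blocks.** Let $D$ be a multiple of $400N$, chosen below. A follower has *mass* $A$ if $A-1$ additional followers, its *leaves*, listen only to it. Masses are $1$ unless stated otherwise.

A *dial* is a follower $u$ that listens to $s_1$ and to its own set of *relays*, each of which listens only to $s_2$. Thus $\ell_u=1-w_{us_1}$. If $\delta$ agents other than $m$ listen to $u$, then $u$ has $2(\delta+1)$ relays, unless stated otherwise.

The *cover* $\mathrm{Cov}(v_1,\dots,v_r;\gamma)$ consists of a follower of mass $\gamma D-r$ that listens to $r$ new followers, the $i$-th of which listens only to $v_i$. Repetitions among the $v_i$ are allowed. The walkers that start in the cover deliver a total flow $\gamma D$ over the $r$ final links.

**3) The core.** It has the following parts.

- Each variable $x$ has two dials $u_x^+,u_x^-$. A *probe* $p_x$ of mass $D-D/N-1$ listens to both. A *guard* of mass $D$ listens only to $p_x$.
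- A follower $o$ of mass $(1-\eta)D$ listens only to $u_{x_\circ}^+$.
- A follower $d_\ast$ of mass $N$ listens to $o$ and to all probes.
- Write each constraint in (C1)–(C4) as one or two inequalities $\sum_xa_xx\ge\gamma$ with the integer coefficients shown. Each inequality gets a cover with parameter $\gamma+\sum_x|a_x|$. Its list has $|a_x|$ copies of $u_x^+$ if $a_x>0$, and of $u_x^-$ if $a_x<0$.
- There is one further cover, $\mathrm{Cov}(s_2;1/2)$.
- For each instance of (C3), the dial $u=u_{x''}^+$ has exactly two relays $r_1,r_2$. We add the covers
$$\mathrm{Cov}\big(u,u_{x'}^+;\tfrac32-\tfrac1D\big),\qquad \mathrm{Cov}\big(r_1,u_{x_{h_1}}^+;\tfrac54-\tfrac2D\big).\tag{2}$$
The dial $u$ occurs in no other cover.

All masses are positive integers. The marked followers are the dials $u_{x_h}^+$ of the input gates. The core has at most $TD$ agents, where $T$ is polynomial in $S$ and independent of $D$.

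**4) The cascade.** The core is designed for an incoming flow $D$, whereas $m$ releases a flow of order $n$. A cascade of $J$ stages bridges these scales. Put $C=\beta/(1-\beta)>7$, and let $J\ge0$ be the least integer with $T(4/5)^J\le(C-7)/2$. For a multiple $D_0$ of $400N$, put
$$M_j=4^j5^{J-j}D_0\quad(0\le j\le J),\qquad D=M_J .$$
For $0\le j\le J$, a follower $b_j$ listens only to $d_j$, where $d_J=d_\ast$. For $0\le j<J$:

- $d_j$ has mass $5$ and listens to $a_j$ and $b_{j+1}$;
- $a_j$ has mass $\frac65M_j-2$ and listens only to a new dial $z_j$;
- $b_{j+1}$ has mass $\frac15M_j-3$.

These stages contain $\sum_{j<J}(\frac75M_j+5)\le7M_0+5J$ agents.

**5) Closing the network.** Let $R$ be the largest integer at most $M_0-2$ for which $n=CR$ is an integer. Then $R=M_0-O_\beta(1)$. Give $b_0$ mass $M_0-R-1$. Together with $s_1,s_2,m$, we have used at most
$$\tfrac12(C+7)M_0+5J+O_\beta(1)$$
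agents. Since $5J\le M_0/D_0$, this is at most $n$ once $D_0$ exceeds a constant depending only on $\beta$. Take the least such multiple $D_0$ of $400N$. Add *padding* followers, each listening to both influencers, until there are exactly $n$ agents.

Finally, let $m$ listen to all other followers, and let both influencers listen only to $m$. The network is polled, and every follower has a direct path from $s_2$. Since $J=O_\beta(\log T)$, its size is polynomial in $S$. The modification is
$$\mu=(s_1,b_0,d_0).$$

## APPENDIX B

### Proof of Theorem 1

Suppose the path condition fails. If there is no direct path from $s_2$ to $d$, then $\phi_{bd}=0$, while any link to $s_2$ has positive score. Otherwise, Menger's theorem gives a link $b'd'$ that lies on every direct path from $s_2$ to $d$. Every walker that crosses $bd$ and stops at $s_2$ then crosses $b'd'$. A positive amount of the walkers starting at $b'$ also crosses $b'd'$ and stops at $s_2$, and these walkers never cross $bd$. Thus $\phi_{b'd'}>\phi_{bd}$. In both cases, $\mu$ is discardable by Lemma 2(1).

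Conversely, suppose the condition holds. We specify routes for all walkers. By acyclicity, the resulting flows are realised by the weights $w_{vu}=y_{vu}/y_v$.

Let $U$ be the set of followers from which a walker can reach $b$, including $b$ itself. Strong connectivity gives $m\in U$. Route all walkers from $U$ to $b$ and across $bd$. This link has flow $\Phi=R+|U|>n$, while links within $U$ have flow at most $\Phi-1$. If $d=s_2$, route the other walkers arbitrarily; their total amount is less than $n$.

If $d\ne s_2$, let $Q_1,Q_2$ be the two edge-disjoint paths. They avoid $U$ by acyclicity. From each follower outside $U\cup Q_1\cup Q_2$, use one fixed link. When a walker that started outside $U$ is first at a follower on $Q_1\cup Q_2$, let it follow one of these paths to $s_2$. Let $n_i$ be the amount assigned in this way to $Q_i$, so that $n_1+n_2<n$.

Send $(\Phi+n_2-n_1)/2$ of the flow on $bd$ along $Q_1$, and the rest along $Q_2$. Every link on these paths then has flow at most $(\Phi+n_1+n_2)/2<\Phi$. All remaining links have flow less than $n$.

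In both cases $\ell_d=1$. Hence $\phi_{bd}=\Phi$ exceeds $R\ell_m$ and all other scores, and Lemma 2(2) applies. ∎

### Proof of Theorem 2(1)

Let $\mu$ be best at an admissible $W$, and put $\Phi=\phi_{b_0d_0}>0$. Remove the walkers that start at $m$ and avoid $b_0$. In this proof, $y$ counts only the remaining walkers. The removal increases no flow and leaves $y_{b_0}\le M_0$ unchanged.

Define the *load* of a link and, for $v\ne s_1$, the *capacity* of an agent by
$$L_{vu}=\frac{y_{vu}\ell_u}{\Phi},\qquad k(v)=\frac{\Phi}{D\ell_v}.$$
By Lemma 2(1), all loads are at most $1$. Equivalently, $y_{vu}/D\le k(u)$. The loads of the links leaving a follower $v\ne m$ sum to $y_v\ell_v/\Phi$.

**Step 1: the cascade.** Write $Y_j=y_{b_j}/M_j$ and $L_j=L_{b_jd_j}$. We claim that
$$Y_j\le1,\qquad L_j\ge(2+Y_j)/3\qquad(0\le j\le J).\tag{3}$$
This holds for $j=0$, since $L_0=1$.

Assume (3) for some $j<J$, and measure flows in units of $M_j$. Put $\omega=5/M_j\le1/80$. Let $t_1,t_2$ be the flows from $d_j$ to $a_j$ and to $b_{j+1}$, so that $t_1+t_2=Y_j+\omega$. Define
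$$t_1^*=\tfrac25(1+\omega),\quad t_2^*=\tfrac35(1+\omega),\quad A=\tfrac85-t_1^*,\quad B=\tfrac45-t_2^* .$$
Then $A$ and $B$ are the masses of $a_j$ and $b_{j+1}$, and $Y_{j+1}=\frac54(B+t_2)$. Consider the concave functions
$$f(t)=\frac t{A+t},\qquad g(t)=\frac t{B+t},\qquad \tilde g(t)=\tfrac23g(t)+\tfrac5{12}t .$$
They satisfy $f(t_1^*)+g(t_2^*)=1+\omega$ and $\tilde g(t_2^*)=g(t_2^*)$. With $\rho=f'(t_1^*)$, their slopes satisfy
$$g'(t_2^*)=\frac{10-30\omega}{32}<\rho=\frac{15-5\omega}{32}<\tilde g'(t_2^*)=\frac{20-20\omega}{32},\tag{4}$$
and $\rho>1/3$.

The total load leaving $d_j$ is $L_j(Y_j+\omega)/Y_j\ge L_j+\omega$, because $L_j\ge Y_j$. It also equals $f(t_1)L_{a_jz_j}+g(t_2)L_{j+1}$. Hence
$$f(t_1)+g(t_2)L_{j+1}\ \ge\ 1+\omega+\tfrac13(Y_j-1)\ \ge\ 1+\omega+\rho(Y_j-1).$$
Now use $Y_j-1=(t_1-t_1^*)+(t_2-t_2^*)$ and bound $f$ by its tangent at $t_1^*$. This gives
$$g(t_2)L_{j+1}\ge g(t_2^*)+\rho(t_2-t_2^*).$$
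If $t_2>t_2^*$, the right side exceeds $g(t_2)$ by (4), which contradicts $L_{j+1}\le1$. So $t_2\le t_2^*$, that is, $Y_{j+1}\le1$. By (4) again, the right side is then at least $\tilde g(t_2)=g(t_2)(2+Y_{j+1})/3$. Since $g(t_2)>0$, this proves (3).

**Step 2: the probes are almost saturated.** From now on, measure flows in units of $D$. Let $\tau>0$ be the flow from $d_\ast$ to $o$, and let $t_x$ be the flow from $d_\ast$ to $p_x$. Put $\lambda_x=1/k(p_x)$. The link from the guard to $p_x$ gives $\lambda_x\le1$.

The averaging equation at $d_\ast$ can be written as
$$\Big(Y_J+\frac ND\Big)\Big(\frac1{k(d_\ast)}-1\Big)+\sum_xt_x(1-\lambda_x)=\tau\Big(\frac1{k(o)}-1\Big).$$
By (3), $Y_J(1/k(d_\ast)-1)=L_J-Y_J\ge\frac23(1-Y_J)\ge0$. So all terms on the left are nonnegative, and $k(o)\le1$. Combining this with the load bound on the link leaving $o$, we get
$$1-\eta+\tau\le k(o)=k(u_{x_\circ}^+)\le1 .\tag{5}$$
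In particular $\tau\le\eta$, and the right side of the averaging equation is at most $2\eta\tau$. Therefore
$$1-Y_J\le3\eta\tau,\qquad \sum_xt_x(1-\lambda_x)\le2\eta\tau .\tag{6}$$

Put $e_x=t_x-1/N-1/D$. Then $\sum_xe_x=-(1-Y_J)-\tau\ge-2\tau$. The flow through $p_x$ is $2+e_x\le4$. Let $\alpha_x^\pm\le1$ be the loads of its two links, so that
$$(2+e_x)\lambda_x=\alpha_x^++\alpha_x^-\le2 .$$
This gives $e_x\le4(1-\lambda_x)$. If $e_x>0$, then $t_x\ge1/N$, and so $e_x\le4Nt_x(1-\lambda_x)$. By (6), the positive $e_x$ sum to at most $8N\eta\tau\le\tau$.

It follows that every $e_x\ge-3\tau$, and hence $t_x\ge1/(2N)$. Applying (6) once more yields $1-\lambda_x\le\tau/100$. Thus
$$(1-\alpha_x^+)+(1-\alpha_x^-)=-e_x+(2+e_x)(1-\lambda_x)\le4\tau .\tag{7}$$

**Step 3: the two dials of a variable are complementary.** Write $k_x^\pm=k(u_x^\pm)$. Flow conservation at $p_x$ gives $\alpha_x^+k_x^++\alpha_x^-k_x^-=2+e_x$. Together with (7), this implies $0<k_x^\pm\le8$. It also gives the identity
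$$k_x^++k_x^--2=(2+e_x)(1-\lambda_x)+\sum_\pm(1-\alpha_x^\pm)(k_x^\pm-1).$$
Consequently,
$$|k_x^++k_x^--2|\le\frac\tau{25}+4\tau\max_\pm|k_x^\pm-1|\le29\tau .\tag{8}$$

For $x=x_\circ$, (5) and (8) give $|k_x^\pm-1|\le30\eta$. Substituting this in the middle term of (8) improves the bound to $\tau/2$. By (5), we obtain $k_{x_\circ}^-\le1+\eta-\tau/2$.

**Step 4: the capacities evaluate the circuit.** Assign to each variable the value $x=k_x^+-1$. In this step, $O(\cdot)$ hides absolute constants only.

Every cover $\mathrm{Cov}(v_1,\dots,v_r;\gamma)$ forces $\sum_ik(v_i)\ge\gamma$. By (8), the constraints (C1)–(C3) therefore hold up to $O(\tau)$.

Put $K=k(s_2)$. The cover of $s_2$ gives $K\ge1/2$. Since $\ell\le1$, we also have $K\le k_{x_\star}^+\le1/2+O(\tau)$. For the $i$-th input gate $h$, we have $k_{x_h}^+=K/(1-w_{u_is_1})$. Hence $8x_h=\xi_i(W)+O(\tau)$.

Now consider an instance of (C3), with $u=u_{x''}^+$. Let $Z_1-1/D$ and $Z_2-2/D$ be the flows that the two covers (2) send to $u$ and to $r_1$. The capacities of their second entries imply
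$$Z_1\ge\tfrac12-x',\qquad Z_2\ge\tfrac14-x_{h_1}.$$
Including the walkers that start at $u,r_1,r_2$, the total load on the links $r_1s_2$ and $r_2s_2$ is
$$\alpha_{x''}^++\frac{Z_1}{1+x''}+\frac{Z_2}{K}\le2 .$$
By (7), it follows that $0\le Z_1/(1+x'')\le\frac12+2x_{h_1}+O(\tau)$. We also have $0<1+x''\le1+\sigma x_{h_2}+O(\tau)$. Multiplying these bounds gives
$$1-2x'\le(1+4x_{h_1})(1+\sigma x_{h_2})+O(\tau).$$
By the equation in (C3), this says that $\sigma(x_h-4x_{h_1}x_{h_2})\le O(\tau)$. The two signs together give $x_h=4x_{h_1}x_{h_2}+O(\tau)$.

So the numbers $8x_h$ satisfy all gate equations up to $O(\tau)$. By (C1), clipping them to $[-1,1]$ changes each by $O(\tau)$. Since every operation is $1$-Lipschitz, induction over the gates gives
$$|8x_F-F(\hat\xi(W))|\le C_0S\tau\tag{9}$$
for an absolute integer constant $C_0\ge1$. The cover for (C4) has not been used, so $C_0$ does not depend on $\Lambda$.

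Finally, that cover gives $x_F\ge\Lambda(1+\eta-k_{x_\circ}^-)\ge\Lambda\tau/2$. With $\Lambda=C_0S$, (9) yields $F(\hat\xi(W))\ge3C_0S\tau>0$. ∎

### Proof of Theorem 2(2)

We allow zero weights until the last step, and we let $m$ put all its weight on $b_0$.

**Step 1: an exact configuration of the core.** Let $x_h$ be one eighth of the value of gate $h$ at $\xi$. Put $x_\star=-1/2$ and $x_\circ=-\eta+\zeta$, where $0<\zeta<\min\{\eta,x_F/\Lambda\}$. Define each pair $x',x''$ by equality in (C3). Then (C1)–(C4) hold, and all variables lie in $[-1/2,1/2]$.

Suppose for now that $b_Jd_\ast$ has flow $D$. Measure flows in units of $D$, and define loads and capacities as before, with $D/2$ in place of $\Phi$. Thus $k(v)=1/(2\ell_v)$. Choose the weight of each dial on $s_1$ so that $k(u_x^\pm)=1\pm x$. The marked coordinates are then exactly $\xi$. We choose the remaining weights so that all loads in the core are at most $1$.

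- The agent $d_\ast$ splits its weight equally among the probes. Each probe has flow $2$ and sends $1\pm x$ to $u_x^\pm$. Both links have load $1$, and $k(p_x)=k(d_\ast)=1$. The guard links also have load $1$.
- The link leaving $o$ has load $(1-\eta)/(1-\eta+\zeta)<1$.
- Each cover other than those in (2) satisfies $r/D\le\gamma\le\sum_ik(v_i)$. Choose the flows on its final links in $[1/D,k(v_i)]$ with sum $\gamma$.
- Each cover in (2) sends to its second entry exactly the capacity of that entry. The remaining flows are $\frac12-x'-\frac1D$ to $u$ and $\frac14-x_{h_1}-\frac2D$ to $r_1$. Since $1-2x'=(1+4x_{h_1})(1+x'')$, both exceed $1/D$ and have load at most $3/4$. The total load on $r_1s_2$ and $r_2s_2$ is
$$1+\frac{1/2-x'}{1+x''}+2\Big(\frac14-x_{h_1}\Big)=2 .$$
Without the flow from $u$, each of these two links has load below $1$. Divide the weight of $u$ between its relays so that both loads equal $1$.
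- Every other dial splits its remaining weight equally among its relays. Its own links and those of its relays then have load at most $1/2+2/D<1$.

Links from leaves have score at most $1$, which is less than $D/2$.

**Step 2: breaking the ties in the core.** Move a small weight of $d_\ast$ evenly from the probes to $o$. Since $\ell_o>1/2=\ell_{p_x}$, the score of $b_Jd_\ast$ rises above $D/2$.

Within the core, scores can increase only on $d_\ast o$ and on the links leaving $o$, $u_{x_\circ}^+$ and its relays. All of these had load strictly below $1$. For a sufficiently small change, $b_Jd_\ast$ therefore has a larger score than every link of the core.

**Step 3: moving up the cascade.** We prove the following by downward induction on $j$. If $b_jd_j$ has flow $M_j$, then the weights of stages $j,\dots,J-1$ can be chosen so that its score exceeds $D/2$ and all other scores in those stages and in the core. Step 2 is the case $j=J$.

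Assume the claim for $j+1$, and use the notation of (4). Let $d_j$ send the flows $t_1=t_1^*+\varepsilon$ and $t_2=t_2^*-\varepsilon$, in units of $M_j$. For small $\varepsilon>0$, the flow on $b_{j+1}d_{j+1}$ is close to $M_{j+1}$. Its score $\phi'$ therefore still exceeds $D/2$ and all later scores.

Set $\ell_{z_j}=\phi'/y_{a_j}$. This is less than $1$, because $y_{a_j}>y_{b_{j+1}}$. Then $a_jz_j$ also has score $\phi'$, and (4) gives, for small $\varepsilon$,
$$\phi_{b_jd_j}=\phi'\,\frac{f(t_1^*+\varepsilon)+g(t_2^*-\varepsilon)}{1+\omega}>\phi' .$$
The links leaving $d_j$ have scores below $\phi'$. If $z_j$ treats its four relays equally, its links and theirs have scores at most $(\phi'+1)/4+1<\phi'$. This completes the induction.

**Step 4: conclusion.** The link $b_0d_0$ has flow $M_0$ and score $M_0\ell_m$. This exceeds both $R\ell_m$ and $\phi_{mb_0}=(R+1)\ell_m$. Links from leaves and from padding followers have score at most $1$. So the hypothesis of Lemma 2(2) holds.

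Mix these weights with a small multiple of any admissible matrix that has the same marked weights. The result is an admissible $W$ with $\xi(W)=\xi$, at which $\mu$ is uniquely best. ∎

### Proof of Corollary 1

Write $\Omega=\bigcup_j\bigcap_i\{f_{ji}>0\}$. Scale the polynomials by positive rationals so that $|f_{ji}|\le1$ on $[-1,1]^q$. With new variables $v_j,z_{ji}\in[-1,1]$, put
$$F=\sum_jv_j^2\Big(\prod_iz_{ji}^4-\sum_i\big(f_{ji}(\xi)-z_{ji}^2\big)^2\Big).$$
If $F>0$, then the bracket is positive for some $j$. For this $j$ and all $i$, we have $|f_{ji}-z_{ji}^2|<z_{ji}^2$, and so $\xi\in\Omega$.

Conversely, let $\xi$ lie in the $j$-th set. Taking $z_{ji}=\sqrt{f_{ji}(\xi)}$, $v_j=1$ and all other $v_{j'}=0$ gives $F>0$.

Apply Theorem 2 to a circuit for a positive multiple of $F$, and keep only the first $q$ marks. Since $\Omega$ lies in the open cube, a clipped vector that belongs to $\Omega$ equals the unclipped one. The stated equality follows. ∎

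### Proof of Corollary 2

There are fewer than $n^3$ modifications, and the influence after each is determined by a linear system. Hence the existence of weights at which $\mu$ is best, or uniquely best, is expressed by a polynomial system of polynomial size. Both existence problems are in $\exists\mathbb R$.

For hardness, take an instance of Fact 1 and substitute $X_i=(5+3\xi_i)/4$. Multiply each equation by $16$, and let $Q$ be the sum of the squared residuals. Then $Q$ is an integer polynomial of degree at most $4$ with polynomially bounded coefficients. It vanishes somewhere on $[-1,1]^q$ exactly when the instance is solvable.

Build a circuit for $\kappa Q$ as in Sec. II-C, where $\kappa>0$ has polynomial bit length. Starting from $1$ and applying $v\mapsto v^2/2$ a total of $r$ times gives $\epsilon_r=2^{1-2^r}$. By Fact 2, a polynomially large $r$ ensures that $\epsilon_r<\kappa\min Q$ whenever $\min Q>0$.

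Thus $F=(\epsilon_r-\kappa Q)/2$ is positive somewhere on the cube exactly when the instance is solvable. By Theorem 2, a solvable instance gives a modification that is uniquely best for some weights, and an unsolvable instance gives one that is never best. ∎

### Proof of Corollary 3

Apply Theorem 2 to $F(\xi)=\xi(\epsilon_r-\xi)/4$, which has a circuit with $r+O(1)$ gates. Let $u$ be the marked follower. By part 2) and continuity of the gains, $\mu$ is uniquely best on a nonempty open set of admissible weights. Whenever $\mu$ is best, part 1) gives $0<\xi<\epsilon_r$ for $\xi=\xi(W)$. Therefore
$$0<w_{us_1}-\frac12=\frac{\xi}{2(8+\xi)}<2^{-2^r}.\qquad∎$$
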